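# The sample complexity of AMP chain graphs with unknown components

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Bhattacharyya gave determinant conditions under which the chain components of a Gaussian AMP chain graph, and their order, can be computed from the exact covariance matrix by submodular function minimization. We determine how many samples this task requires, and find that the answer depends on whether computation is restricted.

For $n$ variables and margin $\gamma$, the minimax sample complexity is $\tilde\Theta(n/\gamma^2)$, with no assumption on sparsity, component size or condition number. Up to logarithms, searching all $2^n$ principal minors therefore costs no more data than estimating one of them. In polynomial time, $O(n^2/\gamma^2)$ samples suffice. Under the noisy XOR conjecture the exponent 2 cannot be lowered, even for two components and constant margin.

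## 1 Introduction

Chain graphs describe systems in which some dependencies are causal and others are symmetric. The variables are divided into *chain components*. Directed edges run between components without forming cycles, and undirected edges record dependence inside a component. In the Gaussian model of Andersson, Madigan and Perlman [2], each component $\tau$ is generated as
$$X_\tau=M_\tau X_{\mathrm{Pa}(\tau)}+Z_\tau ,\tag{1.1}$$
where the $Z_\tau\sim N(0,\Sigma_\tau)$ are independent.

When all components are single vertices, equal noise variances identify the graph [21], and the sample complexity of learning it has been studied in detail [9, 11, 15]. For larger components the partition must be discovered as well. Wang and Bhattacharyya [24] showed that the partition and a topological order are identifiable under three conditions:

- **(a)** $\det\mathrm{Cov}(X_S\mid X_{\tau\setminus S},X_{\mathrm{Pa}(\tau)})<1$ for every nonempty proper subset $S$ of a component $\tau$;
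- **(b)** $\det\Sigma_\tau>1$ for every $\tau$;
- **(c)** $\det\Sigma_\tau$ is non-decreasing along some topological order.

Their algorithm repeatedly finds the nonempty set with the smallest conditional covariance determinant. It runs in polynomial time because $\log\det$ is submodular.

That guarantee assumes the exact covariance matrix. With $N$ samples, one log-determinant can be estimated to within about $\sqrt{n/N}$ [7]. The algorithm compares $2^n$ of them, and uniform accuracy takes about $n^2$ samples. We ask whether the extra factor of $n$ is needed, and show that it is needed for computational reasons only.

We keep (a) as it stands and give (b) and (c) a logarithmic margin $\gamma$ (Definition 2.2). For example, it suffices that each determinant is at least $e^\gamma$ and grows by a factor $e^\gamma$ along directed edges. Equal determinants are covered too. Our results are:

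1. **A near-linear number of samples is sufficient and necessary.** The components and a topological order can be recovered from $O(n\log^3 n/\gamma^2)$ samples (Theorem 3.1). Every estimator needs $\Omega(n/\gamma^2)$ samples, even when $X$ is a Markov chain (Theorem 3.4).

2. **Polynomial time requires a near-quadratic number.** A modification of the algorithm of [24] succeeds with $O(n^2/\gamma^2)$ samples (Theorem 4.1). Under the noisy XOR conjecture, no polynomial-time algorithm succeeds with $n^{2-\alpha}$ samples for any constant $\alpha>0$, even with two components and $\gamma=1$ (Theorem 4.3).

So for constant margin the sample complexity is $n^{1+o(1)}$ without computational limits and, conditionally, $n^{2-o(1)}$ with them. This gap occurs although the population problem is a convex one, solvable exactly in polynomial time.

### 1.1 Technical Overview

**Why minimizing an estimate fails.** Suppose many variables are independent with variance close to 1 given some set $S$. Each estimated log-variance is off by about $N^{-1/2}$. A minimizer adds to $S$ the variables whose errors are negative, and gains about $n/\sqrt N$. This exceeds the margin until $N$ is of order $n^2$, even if every individual estimate is unbiased.

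**A sieve.** A true component is *stable*: enlarging it raises the log-determinant by at least $\gamma$, and shrinking it to a nonempty subset does not lower it. We start with all subsets as candidates and discard those that are visibly unstable on a batch of samples. The first test is loose, since it must be valid for $2^n$ sets.

Submodularity nevertheless limits the survivors. Along a chain of intersections of survivors, the function rises by $\gamma$ per step up to the test errors, and the total rise is small. So the chains are short, and each intersection is determined by a few of its elements. A smaller family permits a sharper test on the next batch. With $\tilde O(n/\gamma^2)$ samples per batch, each round roughly halves the logarithm of the family's size.

**Hardness.** We encode an assignment $x\in\{\pm1\}^r$, with $r$ a small power of $n$, as the first component. There is one variable for each literal and one for each of many random conjunctions of literals. The first component consists of those that $x$ makes true. It is singled out by changes of order $r/n$ in the log-variances of the conjunction variables.

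The mean of each change has no low-degree dependence on $x$, so noisy parities of $x$ give an unbiased estimate of it. We then match higher moments. As a result, $n^{2-\alpha}$ samples from the model can be simulated from the noisy parities alone.

### 1.2 Related Work

Constraint-based methods learn AMP chain graphs up to Markov equivalence under faithfulness [18]. Peña [20] studies exact identification under equal error variances. Zhao, Zhang and Wang [25] prove consistent recovery of unknown components when the precision matrix is sparse plus low rank, and Fang, Qiao and Wang [13] treat time series. These assumptions differ from (a)–(c). We know of no earlier finite-sample upper or lower bound under the conditions of [24].

Submodular minimization has been studied with fresh noise in each query [17], and from values on randomly drawn sets [4]. In our setting one data set answers all queries, so the errors persist. Our counting lemma is in the spirit of bounds on near-minimum cuts [19] and of the decomposition of submodular functions by short lists of elements [16]. Our reuse of data across steps follows the description-length principle of adaptive data analysis [12].

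Computational limits on sample size are known for sparse principal components [5] and, from random constraint satisfaction, for halfspaces [10]. Our reduction adapts two existing tools. One is the dual polynomial for AND and OR [23, 6]. The other is moment matching, from lower bounds for non-smooth functionals [8]. We prove the versions we need.

## 2 Notations and Preliminaries

**Probability.** Let $V=[n]$ with $n\ge2$, and let $X\sim N(0,\Sigma)$ with $\Sigma\succ0$. Put
$$h(S)=\log\det\mathrm{Cov}(X_S),\qquad h(\emptyset)=0,\qquad h(T\mid S)=h(S\cup T)-h(S).$$
For disjoint sets, $h(T\mid S)=\log\det\mathrm{Cov}(X_T\mid X_S)$. The function $h$ is submodular, so further conditioning can only decrease $h(T\mid S)$.

Given samples $X^{(1)},\dots,X^{(N)}$, let $\tilde h(S)$ be the log-determinant of the $S\times S$ block of $\frac1N\sum_jX^{(j)}X^{(j)\top}$. Its bias-corrected version is
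$$\hat h(S)=\tilde h(S)-\sum_{i=0}^{|S|-1}\mathbb E\log(\chi^2_{N-i}/N).$$
The function $\tilde h$ is submodular, while $\hat h$ need not be.

**Fact 2.1.** *Let $N\ge\max(2n,8)$ and $0<\varepsilon\le2$. For fixed disjoint $S,T$,*
$$\Pr\Big[\,|\hat h(T\mid S)-h(T\mid S)|>\varepsilon\sqrt{|T|}\,\Big]\le2e^{-N\varepsilon^2/32}.$$
*Also, $|\tilde h(T\mid S)-\hat h(T\mid S)|\le4n|T|/N$.*

*Proof.* By the Bartlett decomposition of a Wishart matrix, $\tilde h(T\mid S)-h(T\mid S)$ is a sum of independent variables $\log(\chi^2_{N-i}/N)$, for $|S|\le i<|S|+|T|$. We have $(\log\Gamma)''(x)\le2/x$ for $x\ge1$. Hence each centered summand has log moment generating function at most $8\lambda^2/N$ for $|\lambda|\le N/8$. Chernoff's bound with $\lambda=\pm\varepsilon N/(16\sqrt{|T|})$ gives the first claim. The second follows from $\log\nu-2/\nu\le\mathbb E\log\chi^2_\nu\le\log\nu$. ∎

**Chain graphs.** A set $P$ is *ancestral* if it is a union of components and contains their parents. A component $\tau$ outside an ancestral set $P$ is *available* at $P$ if $\mathrm{Pa}(\tau)\subseteq P$. Write
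$$h_\tau=\log\det\Sigma_\tau,\qquad \lambda_P=\min\{h_\tau:\tau\text{ is available at }P\}.$$

As in [24], to *recover* a model means to list its components in a topological order. Any Gaussian law together with any ordered partition gives a model of the form (1.1), by regressing each block on the earlier ones.

**Definition 2.2.** Let $0<\gamma\le1$. A model is *$\gamma$-separated* if:

- (i) $h(S\mid(\tau\setminus S)\cup\mathrm{Pa}(\tau))<0$ for every component $\tau$ and nonempty $S\subsetneq\tau$;
- (ii) $h_\tau\ge\gamma$ for every component $\tau$;
- (iii) $h(T\mid P)\ge\lambda_P+\gamma$ whenever $P$ is ancestral and $T$ is a nonempty subset of a component outside $P$ that is not available at $P$.

Our algorithms are given $\gamma$. Suppose $\emptyset\ne T\subseteq\tau$, and $Q$ avoids $\tau$ and its descendant components. Then (i) implies
$$h(T\mid Q)\ \ge\ h(T\mid Q\cup\mathrm{Pa}(\tau))\ =\ h(T\mid\mathrm{Pa}(\tau))\ \ge\ h_\tau .\tag{2.1}$$

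Every unavailable component outside $P$ has an available ancestor. So, given (i), condition (iii) holds whenever
$$h_\tau\ge h_\sigma+\gamma\quad\text{for each directed edge from a component $\sigma$ to a component }\tau.\tag{2.2}$$

Moreover, every model that satisfies (a)–(c) and has nonzero coefficients on its directed edges is $\gamma$-separated for some $\gamma>0$. To see this, note that (c) gives $h_\tau\ge\lambda_P$, and take $Q=P$ in (2.1) for an unavailable $\tau$. The first inequality is strict if $T=\tau$, and the last is strict otherwise.

**Lemma 2.3.** *In a $\gamma$-separated model, let $P\neq V$ be ancestral and put $F(S)=h(S\mid P)$ for $S\subseteq V\setminus P$.*

1. *If $\tau$ is available, then $F(\tau)=h_\tau\le F(T)$ for all nonempty $T\subseteq\tau$, and $F(\tau\cup T)-F(\tau)\ge\gamma$ for all $T\not\subseteq\tau$.*
2. *Every nonempty $S$ with $F(S)<\lambda_P+\gamma$ lies inside one available component.*

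*Proof.* Expand $F(S)$ by the chain rule over the components that meet $S$, in topological order. Every term is at least $\gamma$ by (2.1) and (ii). The first term is at least $\lambda_P$ if its component is available, and at least $\lambda_P+\gamma$ otherwise. This proves part 2.

The same expansion at the ancestral set $P\cup\tau$ proves the second claim of part 1. The first claim follows from (2.1). ∎

**Selecting a component.** A *scored list* is a family of nonempty subsets of $V\setminus P$, each with a score $\phi(S)$. The rule SELECT finds the listed set $S_0$ of lowest score, breaking ties by a fixed order on subsets. It returns the union of all listed $S\supseteq S_0$ with $\phi(S)\le\phi(S_0)+\gamma/4$.

**Lemma 2.4.** *Suppose every listed set has $\phi(S)\ge F(S)-\gamma/8$, and every available component $\tau$ is listed with $\phi(\tau)\le F(\tau)+\gamma/8$. Then $S_0$ lies in an available component, and SELECT returns that component.*

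*Proof.* We have $\phi(S_0)\le\lambda_P+\gamma/8$, so every set $S$ in the union has $F(S)\le\lambda_P+\gamma/2$. By Lemma 2.3, each of them lies in an available component. This must be the component $\tau$ that contains $S_0$. Finally, $\tau$ is itself in the union, since
$$\phi(\tau)\le F(\tau)+\gamma/8\le F(S_0)+\gamma/8\le\phi(S_0)+\gamma/4.\qquad∎$$

## 3 Recovery from a near-linear number of samples

Let $\mathcal L$ be a family of sets and $G$ a set function. Call a nonempty $S\in\mathcal L$ *$\varepsilon$-stable for $G$ in $\mathcal L$* if, for every nonempty $T\in\mathcal L$,
$$
\begin{aligned}
G(S\cup T)-G(S)&\ge\gamma-\varepsilon\sqrt{|T\setminus S|}&&\text{when }T\not\subseteq S,\\
G(S)-G(T)&\le\varepsilon\sqrt{|S\setminus T|}&&\text{when }T\subseteq S.
\end{aligned}
$$
By Lemma 2.3, an available component is $0$-stable for $F$ in any family that contains it.

Fix $\delta\in(0,1/2]$ and a large absolute constant $C$. Put
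$$L=\log(n/\delta),\qquad R=\lceil\log_2n\rceil,\qquad N_0=\lceil CnL/\gamma^2\rceil .$$
The *scales* are $k=1,2,4,\dots,2^R$, so $k<2n$. Each scale has its own $R+1$ batches of $N_0$ samples, and a parameter $\ell_k=20nL/k\ge10L$.

> **Algorithm 1: SIEVE$(P,k)$**
>
> 1. Let $\mathcal L$ be the family of all subsets of $V\setminus P$ of size at most $k$.
> 2. For $j=1,\dots,R$:
>    - Compute $\hat F=\hat h(\cdot\mid P)$ from batch $j$ of scale $k$.
>    - Set $\varepsilon^2=32(2\log|\mathcal L|+\ell_k)/N_0$.
>    - Find the sets that are $\varepsilon$-stable for $\hat F$ in $\mathcal L$.
>    - Replace $\mathcal L$ by the family consisting of $\emptyset$ and all intersections of one or more of these sets.
> 3. Return the sets $S\in\mathcal L$ with $|S|>k/2$, with scores $\hat h(S\mid P)$ computed from batch $R+1$.

> **Algorithm 2: recovering the chain components**
>
> 1. Set $P=\emptyset$.
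> 2. While $P\ne V$, merge the lists SIEVE$(P,k)$ over all scales and apply SELECT. Output the result and add it to $P$. If the merged list is empty, stop.
>
> The same batches are used in every iteration.

**Theorem 3.1.** *Algorithm 2 uses $O\big(n\log^2n\,\log(n/\delta)/\gamma^2\big)$ samples and time $2^{O(n)}$ times a polynomial in the sample size. It recovers every $\gamma$-separated model with probability at least $1-\delta$.*

The main step is a fact about arbitrary submodular functions.

**Lemma 3.2.** *Let $F$ be submodular on a ground set of size at most $n$. Let $\mathcal L$ be closed under intersection, with all members of size at most $k$. Let $\mathcal I$ consist of $\emptyset$ and all intersections of one or more sets that are $\varepsilon$-stable for $F$ in $\mathcal L$. Then*
$$|\mathcal I|\le(n+1)^{1+4\varepsilon^2k/\gamma^2}.$$

*Proof.* Take a longest chain $T_0\subsetneq\dots\subsetneq T_t$ of nonempty members of $\mathcal I$. All of them belong to $\mathcal L$, and $T_t$ is stable by maximality.

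Fix $j<t$. Since $T_j$ is an intersection of stable sets, some stable $S$ contains $T_j$ but not $T_{j+1}$. Maximality of the chain forces $S\cap T_{j+1}=T_j$. By submodularity and the stability of $S$,
$$F(T_{j+1})-F(T_j)\ \ge\ F(S\cup T_{j+1})-F(S)\ \ge\ \gamma-\varepsilon\sqrt{|T_{j+1}\setminus T_j|}.$$
The sets $T_{j+1}\setminus T_j$ are disjoint and have total size at most $k$. Sum over $j$, and apply Cauchy–Schwarz and the stability of $T_t$:
$$t\gamma-\varepsilon\sqrt{tk}\ \le\ F(T_t)-F(T_0)\ \le\ \varepsilon\sqrt k .$$
Hence $t\le4\varepsilon^2k/\gamma^2$.

Now let $I\in\mathcal I$ be nonempty. Choose $a_0\in I$. Having chosen $a_0,\dots,a_j$, let $I_j$ be the smallest member of $\mathcal I$ containing them. If $I_j\ne I$, choose $a_{j+1}\in I\setminus I_j$. The $I_j$ form a strictly increasing chain, so the process stops with at most $t+1$ elements. These elements determine $I$, and therefore $|\mathcal I|\le(n+1)^{t+1}$. ∎

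Say that SIEVE$(P,k)$ *succeeds* if it returns every available component with size in $(k/2,k]$, and every score it returns is within $\gamma/8$ of $h(S\mid P)$.

**Lemma 3.3.** *For a fixed ancestral $P\neq V$, SIEVE$(P,k)$ succeeds with probability at least $1-2ne^{-\ell_k}$.*

*Proof.* Write $F=h(\cdot\mid P)$ and $\ell=\ell_k$. The current family $\mathcal L$ is always closed under intersection, and is independent of the next batch. Define $\varepsilon$ for the last batch by the same formula as for the others. Since $\log|\mathcal L|\le n$, we have $\varepsilon\le2$ for large $C$.

By Fact 2.1 and a union bound, with probability at least $1-2e^{-\ell}$ the next batch satisfies
$$\big|[\hat F(S\cup T)-\hat F(S)]-[F(S\cup T)-F(S)]\big|\le\varepsilon\sqrt{|T\setminus S|}\quad\text{for all }S,T\in\mathcal L.\tag{3.1}$$
Assume this holds for all $R+1\le n$ batches.

Available components are $0$-stable for $F$, so those of size at most $k$ survive every round. Conversely, a set that is $\varepsilon$-stable for $\hat F$ is $2\varepsilon$-stable for $F$. Apply Lemma 3.2 to the true function $F$, and use $\log(n+1)\le L$. For large $C$, the next family $\mathcal L'$ satisfies
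$$\log|\mathcal L'|\ \le\ L+\frac{512\,kL}{N_0\gamma^2}\,(2\log|\mathcal L|+\ell)\ \le\ \frac{\log|\mathcal L|+\ell}{2}.$$
After $R$ rounds, $\log|\mathcal L|\le n2^{-R}+\ell\le2\ell$.

Finally, take $S=\emptyset$ in (3.1) for the last batch. Every score has error at most
$$\sqrt{160\,\ell k/N_0}=\sqrt{3200\,nL/N_0}\le\gamma/8.\qquad∎$$

*Proof of Theorem 3.1.* There are $(R+1)^2$ batches, and each round examines at most $4^n$ pairs of sets. This gives the sample and time bounds.

For correctness, we must account for the fact that the sets $P$ visited depend on the data. The point is that scale $k$ can influence at most $2n/k$ of the choices.

Fix $k$ and condition on the batches of all other scales. For ancestral $P\ne V$, let $\sigma(P)$ be the lowest-scoring set that the other scales return at $P$, if there is one. A *$k$-walk* starts at $\emptyset$ and repeatedly adds an available component, by one of two kinds of step:

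- a *free* step adds any available component of size greater than $k/2$;
- a *forced* step adds the available component containing $\sigma(P)$, if there is one.

A walk has at most $2n/k$ free steps. It is determined by its length and by the times and components of its free steps. So the family $\mathcal P_k$ of sets other than $V$ reached by $k$-walks satisfies
$$|\mathcal P_k|\le n(n^2+1)^{2n/k}\le e^{8nL/k}.$$

This family does not depend on the batches of scale $k$. By Lemma 3.3, the probability that SIEVE$(P,k)$ fails for some $P\in\mathcal P_k$ is at most
$$2ne^{-12nL/k}\le2ne^{-6L}\le\delta/n.$$
There are at most $n$ scales, so with probability at least $1-\delta$ no such failure occurs.

On this event, we show by induction that the current set $P\ne V$ lies in every $\mathcal P_k$. This holds for $P=\emptyset$. If it holds for $P$, then all sieves succeed there, and by Lemma 2.4 SELECT returns an available component $\tau\supseteq S_0$.

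If $S_0$ came from scale $k$, then $|\tau|>k/2$, so adding $\tau$ is a free step for that scale. For every other scale, $S_0=\sigma(P)$, so the step is forced. This completes the induction. Each output is an available component, and so the model is recovered. ∎

The bound is optimal up to its logarithmic factors.

**Theorem 3.4.** *Let $n\ge4$ and $\gamma\le1/27$. An estimator that finds the components of every $\gamma$-separated model with probability at least $2/3$ needs $\Omega(n/\gamma^2)$ samples. This holds even if $X_1,\dots,X_n$ is a Markov chain and (i) is strengthened to an upper bound of $-\gamma$.*

*Proof.* Let $A=\{1,\dots,\lfloor n/2\rfloor\}$ and $B=V\setminus A$. Take a Gaussian Markov chain in which adjacent variables have squared correlation $1/2$ within each block and $1-e^{-3\gamma}$ across the blocks. Give the two ends of each block variance $\sqrt2$, and all other vertices variance 2. Then $h(A)=h(B)=0$.

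Suppose a nonempty proper subset $T$ of a block consists of $j$ runs and contains $e$ ends of the block. Then
$$h(T)\ge(j-e/2)\log2-(j-1)\log(4/3)\ge1/3 .$$
Also, $h(T)\ge h(T\cap A)+h(T\cap B)-3\gamma$ for all $T\subseteq V$, with equality at $T=V$.

Now rescale the variables, multiplying variances by $e^{2\gamma/|A|}$ on $A$ and by $e^{\theta\gamma/|B|}$ on $B$. Call the resulting covariance $\Sigma^{(\theta)}$. For $\theta\ge0$, every set that splits a block has $h(T)\ge1/3-3\gamma\ge6\gamma$. We use two values of $\theta$:

- For $\theta=2$, we have $h(A)=h(B)=2\gamma$ and $h(V)=\gamma$. This is a $\gamma$-separated model with the single component $V$.
- For $\theta=6$, we have $h(A)=2\gamma$ and $h(B\mid A)=3\gamma$. By (2.2), this is a $\gamma$-separated model with components $A\to B$.

Both satisfy the strengthened form of (i).

Write $\Sigma=\Sigma^{(2)}$. Then $\Sigma^{(6)}=D\Sigma D$, where $D$ is diagonal with entries $d_u=1$ on $A$ and $d_u=e^s$ on $B$, for $s=2\gamma/|B|$. The numbers $\omega_{uv}=(\Sigma^{-1})_{uv}\Sigma_{uv}$ have unit row sums, so
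$$\mathrm{tr}(\Sigma^{-1}D\Sigma D)=\sum_ud_u^2-\sum_{u<v}\omega_{uv}(d_u-d_v)^2.$$
Only the edge joining $A$ to $B$ contributes to the last sum, and it has $\omega_{uv}=1-e^{3\gamma}$. The Kullback–Leibler divergence between the two laws is therefore
$$\tfrac12\Big[|B|(e^{2s}-1-2s)+(e^{3\gamma}-1)(e^s-1)^2\Big]=O(\gamma^2/n).$$
The partitions differ, so Pinsker's inequality gives the result. ∎

## 4 Recovery in polynomial time

**Theorem 4.1.** *Let $k\le n$ be a known bound on the component sizes. A polynomial-time algorithm recovers every $\gamma$-separated model with probability at least $1-\delta$ from $O\big(k(n+\log(1/\delta))/\gamma^2\big)$ samples. In particular, $O(n^2/\gamma^2)$ samples always suffice for constant $\delta$.*

*Proof.* Apply Fact 2.1 to all $3^n$ disjoint pairs, with $\varepsilon^2=32(2n+\log(2/\delta))/N$. Note that $\sqrt{|S|}\le\frac{\sqrt k}2(1+|S|/k)$. If the constant in $N$ is large enough, then with probability at least $1-\delta$,
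$$|\tilde h(S\mid P)-h(S\mid P)|\le\frac\gamma{24}\Big(1+\frac{|S|}k\Big)\quad\text{for all disjoint }S,P.$$
At each step, list all nonempty subsets of $V\setminus P$ implicitly, with scores $\phi(S)=\tilde h(S\mid P)+\gamma|S|/(24k)$. These satisfy Lemma 2.4.

Since $\phi$ is submodular, it can be minimized over the supersets of any given set in polynomial time [22]. We find $S_0$ by minimizing over the supersets of each vertex. We then decide whether $u$ belongs to the output of SELECT by minimizing over the supersets of $S_0\cup\{u\}$. ∎

We turn to the matching lower bound. Let $x\in\{\pm1\}^r$ be uniformly random. A *noisy $q$-XOR equation* consists of independent uniform indices $i_1,\dots,i_q\in[r]$ and the value $x_{i_1}\cdots x_{i_q}$, negated with probability $1/4$.

**Conjecture 4.2 (noisy XOR).** *For every constant $c$ there is a constant $q\ge3$ for which no randomized polynomial-time algorithm, given $r^c$ independent noisy $q$-XOR equations, outputs $x$ with probability at least $1/4$ for all large $r$.*

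This is a search form of the sparse learning-parity-with-noise assumption [1, 3]. Known polynomial-time algorithms need about $r^{q/2}$ equations, and statistical-query algorithms provably do [14].

**Theorem 4.3.** *Assume Conjecture 4.2, and let $0<\alpha<1$. No randomized polynomial-time algorithm finds the chain components of every $1$-separated model with probability at least $2/3$ from $n^{2-\alpha}$ samples. This holds even for models that satisfy (a)–(c), have two components, and have condition number polynomial in $n$.*

As usual, the algorithm reads its samples to polynomially many bits. The reduction can generate its Gaussian variables to that precision. We begin with three lemmas, writing $w^\pm=\max(\pm w,0)$.

**Lemma 4.4.** *For every $D\ge2$ there are $m\ge2$ and $\psi:\{\pm1\}^m\to\mathbb R$ such that $\hat\psi(I)=0$ for all $|I|<D$ and, for uniform $y$,*
$$\mathbb E[\psi(y);\,y=\mathbf 1]=40,\qquad\mathbb E[\psi(y)^+;\,y\ne\mathbf 1]\le1 .$$
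*Here $\hat\psi(I)=\mathbb E[\psi(y)\prod_{i\in I}y_i]$.*

*Proof.* Let $\Lambda$ be a large integer. Put $j_i=\Lambda^{i-1}$ for $1\le i\le D$, and $m=j_D$. Let $L_1,\dots,L_D$ be the Lagrange basis on these nodes. Set $c_0=1$, $c_{j_i}=-L_i(0)$, and all other $c_j=0$. If $y$ has $j$ negative entries, define
$$\psi(y)=40\,c_j\,2^m\Big/\binom mj.$$

For $|I|<D$, the mean of $\prod_{i\in I}y_i$ over strings with $j$ negative entries is a polynomial $g(j)$ of degree less than $D$. Thus $\hat\psi(I)=40\big(g(0)-\sum_iL_i(0)g(j_i)\big)=0$.

Finally, $L_i(0)=\prod_{l\ne i}j_l/(j_l-j_i)$. This is positive for $i=1$, and tends to zero as $\Lambda\to\infty$ for $i\ge2$. So the last inequality holds for large $\Lambda$. ∎

**Lemma 4.5.** *For every $A>0$ and integer $K\ge1$, there are finitely supported distributions $\nu_\xi$, for $|\xi|\le A$, on a common bounded interval such that:*

1. *each of the first $K$ moments of $\nu_\xi$ is an affine function of $\xi$;*
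2. *$\nu_\xi$ has mass at least $1/2$ at $\xi$, and its other atoms are positive and contribute at most 1 to its mean.*

*Proof.* Let $\Lambda$ be large, put $p=\Lambda^{-3/2}$, and define
$$\Phi_\xi(g)=(1-Kp)g(0)+\xi g'(0)+p\sum_{i=1}^Kg(i\Lambda).$$
Let $L_0,\dots,L_K$ be the Lagrange basis on the nodes $\xi,\Lambda,\dots,K\Lambda$. Give the $i$th node mass $\Phi_\xi(L_i)$. The resulting signed measure integrates every polynomial $g$ of degree at most $K$ to $\Phi_\xi(g)$. So it has total mass 1 and satisfies part 1.

For $i\ge1$, write $L_i(w)=(w-\xi)G_i(w/\Lambda)/(i\Lambda-\xi)$, where the polynomial $G_i$ depends only on $i$ and $K$. Then, uniformly in $\xi$,
$$\Phi_\xi(L_i)=p+\frac{Kp\,\xi\,G_i(0)-\xi^2G_i'(0)/\Lambda}{i\Lambda-\xi}=p+O(\Lambda^{-2}).$$
For large $\Lambda$ these masses are positive, sum to $O(\Lambda^{-3/2})$, and contribute $O(\Lambda^{-1/2})$ to the mean. ∎

**Lemma 4.6.** *Let two distributions for $s\in[-\theta,\theta]$ have the same first $K$ moments. The corresponding mixtures of $N(0,e^sI_N)$ have total variation distance $O_K\big((\theta\sqrt N)^{K+1}\big)$.*

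*Proof.* Let $p_s$ be the density of $N(0,e^sI_N)$, and let $Q=e^{-s}\|z\|^2$, which is $\chi^2_N$ under $p_s$. The first derivative of $\log p_s$ in $s$ is $(Q-N)/2$, and every higher derivative is $\pm Q/2$. In any fixed $L^t$ norm these have size $O(\sqrt N)$ and $O(N)$ respectively.

Faà di Bruno's formula and Hölder's inequality give $\|\partial_s^{K+1}p_s\|_1=O_K(N^{(K+1)/2})$. Expand $p_s$ to order $K$ about $s=0$. The polynomial terms cancel between the two mixtures, and the remainder gives the bound. ∎

**The hard models.** Fix $\psi$ from Lemma 4.4, a family $\nu_\xi$ from Lemma 4.5 with $A\ge\max|\psi|$, and an integer $c\ge4$. For uniform $y$ and $w\sim\nu_{\psi(y)}$, define
$$\mu=\mathbb E[w;\,y=\mathbf 1]\ge20,\qquad\mu_+=\mathbb E[w^+;\,y\ne\mathbf 1]\le2,\qquad\mu_-=\mathbb E[w^-].$$
Note that $w>0$ whenever $y=\mathbf 1$.

Given $x\in\{\pm1\}^r$, put $M=r^c$. We build an auxiliary DAG on $n=M+3r$ vertices of three types, and attach a number $a_u$ to each vertex $u$.

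- **Hubs.** There is one hub for each literal $(i,s)\in[r]\times\{\pm1\}$. It is *true* if $x_i=s$. Hubs have no parents, and $a_u=\mu+2/r$.
- **Terms.** Each of $M$ terms $v$ independently draws $m$ independent uniform literals $(i_1,s_1),\dots,(i_m,s_m)$, whose hubs are its parents. Put $y_v=(s_jx_{i_j})_{j\le m}$, and call $v$ *true* if $y_v=\mathbf 1$. Draw $w_v\sim\nu_{\psi(y_v)}$ and set $a_v=-(r/M)w_v$.
- **Sinks.** There is one sink for each $i\in[r]$. Its parents are the terms with $i_1=i$, and $a_u=\mu_+-\mu_--\mu+3/r$.

Define the constant $W$ by $2\log W=m(\mu+2)+11$. Each $X_u$ is $W$ times the sum of its parents, plus independent $N(0,e^{a_u})$ noise.

All coefficients and log-variances are bounded, and the DAG has three layers. Hence the condition number is polynomial in $n$. Let $\tau_1$ be the set of true hubs and true terms, and let $\tau_2=V\setminus\tau_1$.

**Lemma 4.7.** *With probability $1-o(1)$ as $r\to\infty$, this distribution is a $1$-separated model with components $\tau_1\to\tau_2$, and it satisfies (a)–(c).*

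*Proof.* Write $a(T)=\sum_{u\in T}a_u$.

*Step 1: concentration.* Consider the following sums over terms.

| Sum | Expectation |
|---|---|
| $\sum a_v$ over terms with all literals in a given set $J$ of true hubs | $-r\mu(\lvert J\rvert/r)^m$ |
| $\sum a_v$ over false terms | $r(\mu_--\mu_+)$ |
| $\sum a_v^-$ over terms whose first false literal is a given false hub | $\mu_+$ |
| $\sum a_v^+$ over the parents of a given sink | $\mu_-$ |

Each is a sum of $M$ independent variables of size $O(r/M)$. By Hoeffding's inequality, it is within $1/4$ of its expectation except with probability $e^{-\Omega(M/r^2)}\le e^{-\Omega(r^2)}$. There are $2^{O(r)}$ such sums, so we may assume this for all of them.

With probability $1-o(1)$, every hub is also a grandparent of every sink, and we assume this too. In particular,
$$|a(\tau_1)-2|\le\tfrac14,\qquad|a(\tau_2)-5|\le\tfrac14 .\tag{4.1}$$

*Step 2: reduction to sets closed under parents.* For $T\subseteq V$, obtain $T^\circ$ by deleting every sink that has a parent outside $T$, and adding every hub that is a parent of a term in $T$. Then $T^\circ$ is closed under parents in the DAG. We claim that
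$$h(T)=a(T)\ \text{ if }T=T^\circ,\qquad h(T)\ge a(T^\circ)+10\ \text{ otherwise}.\tag{4.2}$$

Expand $h(T)$ as a sum of conditional log-variances, taking hubs first, then terms, then sinks. Each vertex $u$ contributes at least $a_u$, with equality throughout if $T=T^\circ$. For large $r$, all terms have $|a_v|\le1$. Two kinds of vertex contribute more:

- A sink with a missing parent $v$ contains $W$ times the noise of $v$, which occurs in no other variable of $T$. It contributes at least $2\log W-1\ge10$.
- A term that is the first in the expansion to use some missing hub contributes at least $2\log W$. This covers its own $a_v$ and the at most $m$ hubs it adds to $T^\circ$, with 10 to spare.

This proves (4.2). Both $\tau_1$ and $V$ are closed under parents, so $h_{\tau_1}=a(\tau_1)$ and $h_{\tau_2}=a(\tau_2)$. By (4.1), conditions (ii) and (2.2) hold with $\gamma=1$. It remains to check (i).

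*Step 3: condition (i) for $\tau_1$.* We need $h(T)>a(\tau_1)$ for $\emptyset\ne T\subsetneq\tau_1$. Let $J\neq\emptyset$ be the set of hubs of $T^\circ\subseteq\tau_1$.

If $|J|=r$, then $\tau_1\setminus T^\circ$ consists of true terms, each with $a_v<0$. The claim then follows from (4.2). Otherwise put $p=|J|/r\in[1/r,1-1/r]$. Then
$$h(T)\ge a(T^\circ)\ge r\mu(p-p^m)-\tfrac14\ge\tfrac\mu2-\tfrac14>a(\tau_1).$$

*Step 4: condition (i) for $\tau_2$.* We need $h(T)>a(V)$ for $\tau_1\subsetneq T\subsetneq V$. If $T^\circ$ is $\tau_1$ or $V$, then $T\ne T^\circ$, and (4.1) and (4.2) suffice. Two cases remain.

Suppose $T^\circ$ has no sink. Then $T^\circ\setminus\tau_1$ consists of a nonempty set $J$ of false hubs, and of terms whose first false literal is in $J$. Hence
$$a(T^\circ\setminus\tau_1)\ge|J|\,(\mu-\mu_+-\tfrac14)>a(\tau_2).$$

Suppose instead that $T^\circ$ has a sink, so that it contains every hub. Then $V\setminus T^\circ$ consists of a nonempty set $J$ of sinks and some of their parents. Hence
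$$a(V\setminus T^\circ)\le|J|\,(\mu_+-\mu+3/r+\tfrac14)<0 .$$

In both cases $h(T)\ge a(T^\circ)>a(V)$. ∎

*Proof of Theorem 4.3.* Suppose a polynomial-time learner succeeds with $N\le n^{2-\alpha}$ samples. Choose constants in the following order:

1. Set $c=K=\lceil4/\alpha\rceil$.
2. Take $q$ from Conjecture 4.2 for the exponent $c+2$.
3. Take $m$ and $\psi$ from Lemma 4.4 with $D=q^2$.
4. Take $\nu_\xi$ from Lemma 4.5 with $A=4^m\max|\psi|$.

We use the learner to recover $x$ from $r^{c+2}$ noisy $q$-XOR equations.

*Equations of other lengths.* Guess $x_1$, and condition on the guess being correct, which has probability $1/2$. Wait for an equation whose last index is 1, and multiply its value by $x_1$. This gives a noisy $(q-1)$-XOR equation.

Every integer $d\in[q^2,m]$ is a sum of $t_d\le m$ numbers, each equal to $q$ or $q-1$. Multiplying fresh equations of these lengths gives independent uniform indices $i_1,\dots,i_d$ and a bit $b$ with conditional mean $2^{-t_d}x_{i_1}\cdots x_{i_d}$.

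*Generating a term.* Choose $I\subseteq[m]$ and signs $s_1,\dots,s_m$ uniformly. If $|I|<q^2$, choose all indices uniformly and set $\xi_v=0$. Otherwise take a fresh equation of length $|I|$, with bit $b$. Put its indices in the positions $I$, choose the other indices uniformly, and set
$$\xi_v=2^{m+t_{|I|}}\,\hat\psi(I)\,b\prod_{j\in I}s_j .$$
The literals are uniform and independent of $I$, and $|\xi_v|\le A$. Since $\hat\psi$ vanishes on sets of size less than $q^2$,
$$\mathbb E[\xi_v\mid x,\text{ literals of }v]=\sum_I\hat\psi(I)\prod_{j\in I}s_jx_{i_j}=\psi(y_v).\tag{4.3}$$
Generating all $M$ terms uses $O(r^{c+1})$ equations in expectation. So the supply of $r^{c+2}$ is enough with probability $1-o(1)$.

*Simulating the samples.* We cannot draw $w_v\sim\nu_{\psi(y_v)}$, since $y_v$ is unknown. Instead, draw $w_v\sim\nu_{\xi_v}$. No other parameter of the DAG depends on $x$, so we can now generate $N$ samples.

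Condition on $x$ and all literals. In both the simulation and the hard model, the $w_v$ are independent. By (4.3) and Lemma 4.5, each $w_v$ has the same first $K$ moments in the two experiments. Also,
$$|a_v|\sqrt N=O(rM^{-\alpha/2})=O(1/r).$$
By Lemma 4.6, the two laws of the $N$ noise values of one term differ by $O(r^{-c-1})$ in total variation. The data are the same function of the noise values in both experiments. Summing over the $r^c$ terms, the two data sets differ by $O(1/r)$ in total variation.

*Decoding.* By Lemma 4.7, the learner run on the simulated data returns $\{\tau_1,\tau_2\}$ with probability at least $2/3-o(1)$. The part with no sink is $\tau_1$, and its hubs give $x$. Allowing for the guess of $x_1$, we recover $x$ with probability at least $1/3-o(1)$ in time polynomial in $r$. This contradicts Conjecture 4.2. ∎

## 5 Conclusion

Under the determinant conditions of [24] with constant margin, unknown chain components can be learned from a near-linear number of samples. Assuming noisy XOR is hard, polynomial-time learning needs a near-quadratic number. Submodular minimization on the sample covariance therefore attains the best exponent among efficient methods, while using almost $n$ times more data than is statistically necessary.

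Two questions remain open. The first is whether the logarithms in Theorem 3.1 can be removed. The second concerns models in which condition (i) also holds with a constant margin. Theorems 3.1 and 3.4 determine their sample complexity up to logarithms, but our hard instances satisfy (i) with a vanishing margin, so we do not know whether the computational gap persists there.
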